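# On the Tail Decay Rate of the Loss of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail of a model's test loss decides which moments of that loss exist. Haxholli and Lorenzi proved that, under regularity conditions, the tail shape parameter of the loss marginalized over training sets is the largest of the shape parameters obtained by fixing the training set. Their method of *cross tail estimation* rests on this identity. We determine how far it extends for unpenalized linear classifiers.

For continuous inputs in dimension $d$ and noisy labels, we show that the maximum likelihood estimator of logistic or probit regression, given that it exists, has a power-law tail of index exactly two. This holds for every training size $k\ge d+2$, and we identify the constant. With bounded inputs every conditional loss is bounded, yet the marginal shape parameter is $1/2$ for logistic regression and $1$ for probit regression. In particular, the expected test log-loss of probit regression is infinite at every such training size, even when the model is correct.

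No non-trivial affine equivariant linear learner closes the gap. Its marginal logistic loss has a tail of order at least $w^{-(k-d)}$, and Firth's estimator attains this order.

## 1 Introduction

The loss of a trained model has two sources of randomness, the training set and the test point. Fixing the training set gives a conditional loss distribution, and averaging over training sets gives the marginal one. Extreme Value Theory describes the tail of each by a shape parameter $\xi$. When $\xi>0$, moments of order above $1/\xi$ are infinite.

Haxholli and Lorenzi (2024) connect the two levels by what we call the *maximum rule*. The marginal shape equals the largest conditional shape when that is positive, and is non-positive otherwise. Their proof requires the conditional tails to decay uniformly over training sets. They also report a link between thick tails and overfitting, and suggest eliminating models whose loss has infinite mean.

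An artificial mixture in their Appendix B shows that some regularity is needed. This leaves open whether the rule holds for standard learning algorithms, or at least becomes accurate as the training set grows. For least squares with Gaussian data it does become accurate: the conditional shapes are zero, and the marginal shape is of order $1/k$ for $k$ training points.

We show that for standard linear classifiers the error never decreases. Suppose the inputs are bounded and have a bounded density in $\mathbb R^d$, and the labels are noisy. Discard the training sets on which the estimator does not exist. Every conditional loss is then bounded, but for every $k\ge d+2$ the marginal loss behaves as follows, with a constant $0<K<\infty$ that depends on $k$, the loss and the data distribution.

| Loss | Marginal tail at $w$ | Shape | Moments |
|---|---|---|---|
| Logistic | $\sim K/w^{2}$ | $1/2$ | finite mean, infinite variance |
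| Probit | $\sim K/(2w)$ | $1$ | infinite mean |
| Exponential | $\sim K/\log^2 w$ | does not exist | none of positive order |

All three rows come from one theorem: the fitted coefficients have tail index two, whatever the dimension and the training size. Their extreme values are caused by exactly $d+2$ training points lying close to a hyperplane.

Section 2 reviews earlier work and the facts we use, and Section 3 sets up the problem. Section 4 builds up to the tail asymptotics, and then gives a sharp lower bound for all affine equivariant linear learners. Section 5 draws the consequences for cross tail estimation and overfitting.

## 2 Related Work and Background

We first discuss the closest results, and then recall standard facts on extremes and Gaussian matrices.

### 2.1 Tails of Fitted Models

For least squares, the tail over training sets is governed by the smallest singular value of the design. Mourtada (2022) bounds its lower tail. Zhu and Lu (2026) prove a two-sided power law for the ridgeless risk, whose exponent grows with the difference between sample size and dimension. A number of finite moments that does not grow with the sample size is known for two-stage least squares (Mariano, 1972).

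In binary regression, the maximum likelihood estimator exists exactly when the data are not linearly separable (Silvapulle, 1981; Albert and Anderson, 1984). Cover (1965) and Candès and Sur (2020) study the probability of this event. Chardon, Lerasle and Mourtada (2024) prove sharp risk bounds for Gaussian designs, valid down to failure probabilities exponentially small in the sample size. Such bounds leave the far tail, and hence the moments, undetermined.

Chen and Giles (2009) give expansions for the bias and mean squared error of the logit estimator with random covariates. Under our assumptions the exact mean squared error is infinite. Tail indices have also been studied for posteriors given a fixed separable data set (arXiv:2612.22195), which is a different distribution from ours. We are not aware of an earlier determination of the tail index of the estimator's sampling distribution.

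### 2.2 Extreme Value Theory

Let $F$ be the distribution function of a non-negative variable, and let $\bar F=1-F$. We use the following facts about its maximum domain of attraction $MDA(\xi)$ (de Haan and Ferreira, 2006).

- For $\xi>0$, $F\in MDA(\xi)$ if and only if $\bar F$ is regularly varying with index $-1/\xi$.
- If $F$ has a finite endpoint $w_F$ and $\bar F(w_F-\delta)\sim c\delta^{a}$ as $\delta\downarrow0$, with $a,c>0$, then $F\in MDA(-1/a)$.
- If $F\in MDA(\xi)$ with $\xi\le0$, then all moments are finite.

### 2.3 Gaussian Matrices

**Theorem 1** (see Muirhead, 1982, Chapter 3). *An $n\times r$ standard Gaussian matrix, $n\ge r$, is distributed as $\sum_{l\le r}\sigma_lu_lv_l^\top$. Here $(u_1,\dots,u_n)$, $(v_1,\dots,v_r)$ and $\sigma$ are independent, the first two are Haar orthogonal matrices, and $\sigma$ has density proportional to*
$$\prod_{l}\sigma_l^{\,n-r}e^{-\sigma_l^2/2}\prod_{l<l'}(\sigma_l^2-\sigma_{l'}^2),\qquad \sigma_1>\dots>\sigma_r>0 .$$

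For $r\ge2$, bounding $\sigma_l^2-\sigma_r^2$ by $\sigma_l^2$ and integrating over $\sigma_r<\sigma_1/t$ gives
$$\mathbb P(\sigma_1/\sigma_r>t)\le Ct^{-(n-r+1)}\quad\text{for all }t>0.\tag{1}$$
For $r\ge1$, fixed $\rho>0$ and small $\epsilon$, the density also gives
$$\mathbb P(\sigma_1<\rho,\ \sigma_r<\epsilon)\ge c\,\epsilon^{\,n-r+1}.\tag{2}$$
Throughout, $c$ and $C$ are positive constants that may depend on the dimensions, the loss and the data distribution.

## 3 Setup and Problem Statement

We begin with an informal example, then state the assumptions and introduce the coordinates used in the proofs.

### 3.1 Preamble

Take $d=1$, and suppose three training points with alternating labels fall in an interval of length $\epsilon$. This has probability of order $\epsilon^2$. No threshold separates them, so logistic regression on these points has a finite solution. By scaling, its slope is of order $1/\epsilon$.

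Now suppose this steep classifier labels all the other training points correctly. They contribute almost no loss, so they do not pull the slope back. The probability of this depends on $k$, but it does not vanish as $\epsilon\to0$. Additional data therefore change the constant in front of $\epsilon^2$ and leave the exponent alone. The main task is to prove that, in any dimension, every other configuration is negligible.

### 3.2 Problem Statement

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ with $d\ge1$, and put
$$p=d+1,\qquad N=d+2,\qquad A=Y(1,X)\in\mathbb R^p,\qquad \eta(x)=\mathbb P(Y=1\mid X=x).$$
We always assume:

- **(D1)** $X$ has a density $f(x)\le C(1+|x|^2)^{-(d+1)/2}$.
- **(D2)** $\mathbb P(0<\eta(X)<1)>0$.

Condition (D1) covers bounded densities with compact support, Gaussians, and Student distributions with at least one degree of freedom. No model is assumed for $\eta$.

For the loss $\ell$ we consider two conditions:

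- **(L1)** $\ell$ is continuously differentiable, strictly convex, and decreases to $0$ at $+\infty$.
- **(L2)** $\int_0^\infty\ell(m)\,dm<\infty$.

Both hold for the logistic loss $\log(1+e^{-m})$, the probit loss $-\log\Phi(m)$ and the exponential loss $e^{-m}$.

The training set $\boldsymbol V=(A_1,\dots,A_k)$, with $k\ge N$, and the test point $A_0$ are independent copies of $A$. Let $\mathcal E$ be the event that no $\beta\ne0$ has $A_i\cdot\beta\ge0$ for all $1\le i\le k$. On $\mathcal E$, the function
$$L(\beta)=\sum_{i=1}^k\ell(A_i\cdot\beta)$$
is coercive and strictly convex, and $\hat\beta$ denotes its minimizer. Off $\mathcal E$ there is almost surely no minimizer, and we set $\hat\beta=0$. The last $d$ coordinates of a vector $\beta$ form its *slope* $\beta'$.

The test loss is $W=\ell(A_0\cdot\hat\beta)$. We compare
$$F_{\boldsymbol V}(w)=\mathbb P(W\le w\mid\boldsymbol V)\quad\text{on }\mathcal E,\qquad F_W(w)=\mathbb P(W\le w\mid\mathcal E),$$
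and write $\xi_{\boldsymbol V}$ and $\xi$ for their shape parameters.

### 3.3 Gaussian Coordinates

The map $x\mapsto(1,x)/|(1,x)|$ has Jacobian $(1+|x|^2)^{-(d+1)/2}$. By (D1), $A/|A|$ therefore has a bounded density $q$ with respect to the uniform probability on the sphere $\mathbb S^d$. Extend it by $q(g)=q(g/|g|)$.

Under a measure $\mathbb P_0$, let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^p$. Let $\tau_i$ be the absolute value of the first coordinate of $g_i$. We realize the training set as
$$A_i=g_i/\tau_i,\qquad d\mathbb P=\prod_{i=1}^kq(g_i)\,d\mathbb P_0 .$$
In particular $\mathbb P\le C\,\mathbb P_0$. Almost surely the $g_i$ are in *general position*, meaning that all $\tau_i>0$ and any $p$ of the vectors are linearly independent.

By (D2), the symmetric set $Q=\{s\in\mathbb S^d:q(s)q(-s)>0\}$ has positive measure. Hence the accuracy
$$\operatorname{acc}(\theta)=\mathbb P(A\cdot\theta>0),$$
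which is continuous on $\mathbb S^d$, takes values in $(0,1)$.

## 4 Theoretical Results

We first find the tail of $\hat\beta$ and of its loss, and then ask how much another learner can gain. All proofs are in Appendix A.

### 4.1 Tails of the marginal distribution

For a set $J$ of $N$ indices, let $G_J$ be the $N\times p$ matrix with rows $g_j$, $j\in J$. Let $\lambda^J$ be a unit vector with $\sum_{j\in J}\lambda_j^Jg_j=0$. It is unique up to sign. Call $J$ *overlapping* if all entries of $\lambda^J$ have the same sign, that is, if the points of $J$ cannot be separated.

Kirchberger (1903) showed that non-separability is always witnessed by $d+2$ points. The next lemma shows that some witness also controls the size of the estimator.

**Lemma 2.** *Assume (L1) and (L2). There is a positive, non-increasing $\psi\in L^2(0,1)$, depending only on $k$ and $\ell$, such that in general position $|\hat\beta|\le\max_JT_J$, where*
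$$T_J=\mathbf 1\{J\text{ overlapping}\}\,\frac{\sigma_1(G_J)}{\sigma_p(G_J)}\,\Psi_J,\qquad \Psi_J=\sum_{j\in J}\psi(|\lambda_j^J|).$$
*Consequently $\mathbb P(|\hat\beta|>t)\le Ct^{-2}$ for all $t>0$.*

Next we let one witness, $J=\{1,\dots,N\}$, collapse onto a hyperplane. Apply Theorem 1 to $G_J$ and write
$$G_J=G^0+\epsilon\,uv^\top,\qquad \epsilon=\sigma_p,\quad u=u_p,\quad v=v_p,\quad \lambda=\lambda^J=u_N .$$
Let $g_j^0$ be the rows of $G^0$, and let $\tau_j^0$ be the absolute values of their first coordinates.

With $\sigma'=(\sigma_1,\dots,\sigma_{p-1})$, the density of $(\sigma',\epsilon)$ has the form $\epsilon\,h(\sigma',\epsilon)$. As $\epsilon\downarrow0$, $h(\sigma',\epsilon)$ increases to $h(\sigma',0)>0$, which is a polynomial times a Gaussian. Collect all variables other than $\epsilon$ into
$$\omega=\big(\sigma',(u_l),(v_l),g_{N+1},\dots,g_k\big).$$
Give $\omega$ the finite product measure $\mu$ whose factors are $h(\sigma',0)\,d\sigma'$, the two Haar measures, and the Gaussian measures.

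Let $\Omega_+$ be the set of $\omega$ for which $J$ is overlapping. On $\Omega_+$, the function
$$\Lambda(y)=\sum_{j\le N}\ell(y_j/\tau_j^0)$$
is strictly convex and coercive on $\lambda^\perp\subset\mathbb R^N$. Let $y^*$ be its minimizer there, and put $b=u\cdot y^*$ and $\theta=\operatorname{sign}(b)\,v$.

**Lemma 3.** *Assume (L1). For $\mu$-almost every $\omega\in\Omega_+$ we have $b\ne0$ and*
$$\lim_{\epsilon\downarrow0}\epsilon\hat\beta=|b|\,\theta\;\mathbf 1\{A_i\cdot\theta>0\text{ for all }i>N\}.$$

Thus the other training points either leave the blow-up unchanged or suppress it. This suggests the limiting measure.

**Definition 4.** *For a Borel set $B\subset\mathbb S^d$, put*
$$\nu(B)=\frac12\int_{\Omega_+}b^2\,\mathbf 1\{\theta\in B\}\prod_{j\le N}q(g_j^0)\,d\mu,\qquad \nu_k(d\theta)=\binom k{d+2}\operatorname{acc}(\theta)^{k-d-2}\,\nu(d\theta).$$

The measure $\nu$ does not depend on $k$.

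**Lemma 5.** *Under (L1), $\nu$ is non-zero and absolutely continuous. If $q>0$ almost everywhere, its support is $\mathbb S^d$.*

**Theorem 6.** *Assume (L1) and (L2). Then $\nu_k$ is finite and non-zero. For every continuous $\varphi:\mathbb R^p\to[0,\infty)$ that is positively homogeneous of degree one,*
$$\lim_{t\to\infty}t^2\,\mathbb P\big(\varphi(\hat\beta)>t\big)=\int_{\mathbb S^d}\varphi^2\,d\nu_k .$$
*In particular, given $\mathcal E$, each coordinate of $\hat\beta$ has a finite absolute moment of order $a>0$ if and only if $a<2$. Under (L1) alone, the lower limit is at least $\binom kN^{-1}\int\varphi^2d\nu_k$.*

We now pass to the loss. For $w>\ell(0)$, define $t(w)>0$ by $\ell(-t(w))=w$, and write $x_-=\max(-x,0)$.

**Theorem 7.** *Assume (L1), (L2) and $\mathbb E|X|^2<\infty$. For every $d\ge1$ and $k\ge d+2$, as $w\to\infty$,*
$$\bar F_W(w)\sim\frac{K_k}{t(w)^2},\qquad K_k=\frac1{\mathbb P(\mathcal E)}\int\mathbb E\big[(A\cdot\theta)_-^2\big]\,\nu_k(d\theta)\in(0,\infty).$$
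*Hence $\xi=1/2$ for the logistic loss. For the probit loss, $\xi=1$ and $\mathbb E[W\mid\mathcal E]=\infty$. For the exponential loss, $F_W$ lies in no maximum domain of attraction.*

*Under (L1) alone, $\liminf_{w\to\infty}w^2\bar F_W(w)>0$. Thus no such loss has a finite second moment.*

### 4.2 A sharp lower bound for equivariant learners

Since changing the loss does not help, we allow other fitting procedures. A *linear learner* is a measurable map $\tilde\beta$ from training sets in general position to $\mathbb R^p$. Its score at $x$ is $\tilde\beta\cdot(1,x)$.

The learner is *affine equivariant* if scores are unchanged whenever one invertible affine map is applied to both training and test inputs. It is *non-trivial* if, for some labelling, its slope is non-zero on a set of inputs of positive Lebesgue measure.

One example is the estimator of Firth (1993). With the logistic loss $\ell$, it maximizes
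$$e^{-L(\beta)}\det\Big(\sum_{i=1}^k\ell''(A_i\cdot\beta)A_iA_i^\top\Big)^{1/2}.\tag{3}$$
We break ties by the lexicographic order of the training scores. Kosmidis and Firth (2021) proved that this estimator is always finite.

**Theorem 8.** *Suppose that $f$, $\eta$ and $1-\eta$ are bounded away from zero on some ball. Let $\tilde W$ be the logistic test loss of a linear learner.*

1. *Every non-trivial affine equivariant learner satisfies $\mathbb P(\tilde W>w)\ge c\,w^{-(k-d)}$ for large $w$, with $c>0$ depending on the learner.*
2. *Firth's estimator is such a learner. If $\mathbb E|X|^{k-d}<\infty$, it satisfies $\mathbb P(\tilde W>w)\le C\,w^{-(k-d)}$.*

With bounded inputs, all these learners have bounded conditional losses, so the maximum rule fails for each of them. The best attainable marginal tail exponent is exactly $k-d$, while maximum likelihood stays at $2$.

## 5 Consequences for Cross Tail Estimation

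We now compute conditional shapes in two families of examples, and then examine the role of the training size.

### 5.1 Validity of the Maximum Rule

**Proposition 9.**

1. *Let $X$ be uniform on the closed unit ball, and let $\eta$ be continuous there with values in $(0,1)$. Under (L1), $\xi_{\boldsymbol V}=-2/(d+1)$ almost surely on $\mathcal E$.*
2. *Let $X$ be spherical Student with $\alpha\ge1$ degrees of freedom, and let $\eta(x)\in(0,1)$ depend only on $x/|x|$. For logistic regression, almost surely on $\mathcal E$,*
$$\xi_{\boldsymbol V}=\frac1\alpha,\qquad \xi=\max\Big\{\frac1\alpha,\frac12\Big\}.$$

In the first family, cross tail estimation would report a non-positive shape even if it knew every conditional shape exactly. It would thus declare all moments finite for a probit model whose mean loss is infinite. In the second family, the maximum rule holds if and only if the inputs have infinite variance.

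These examples do not contradict the theorem of Haxholli and Lorenzi. Their condition of stable cross-tail variability, read as it is used in their proofs, requires uniform decay of the conditional tails. Here $|\hat\beta|$ is unbounded and every direction misclassifies with positive probability, so $\sup_{\boldsymbol V}\bar F_{\boldsymbol V}(w)$ does not tend to zero. Bounded data, a constant conditional shape and a large training set, even taken together, cannot replace that condition.

### 5.2 Tail Thickness and Overfitting

By Theorem 7, the shape is the same for $k=d+2$ as for arbitrarily large $k$. For these classifiers it therefore cannot measure overfitting. The training size acts on the constant.

**Proposition 10.** *Assume (L1), (L2) and $\mathbb E|X|^2<\infty$.*

1. *If $f>0$ and $0<\eta<1$ almost everywhere, then $K_k^{1/k}\to\max_\theta\operatorname{acc}(\theta)<1$ as $k\to\infty$.*
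2. *If $\eta\equiv1/2$, then for every input distribution and loss,*
$$\frac{K_k}{K_{d+2}}=\binom k{d+2}\Big/\sum_{j\ge d+1}\binom{k-1}j .$$
*If $d\to\infty$ and $k/d\to\kappa\in[1,\infty)$, this ratio tends to $\kappa\max(2-\kappa,0)$.*

With pure noise labels, the constant keeps its order of magnitude up to Cover's separability threshold $k=2d$. In fixed dimension it decays exponentially, at a rate set by the best linear classifier. For large $k$, the infinite mean of the probit loss thus comes from very rare training sets. A rule that eliminates models with infinite marginal mean would nevertheless eliminate a correctly specified probit model at every training size.

## 6 Conclusion

Logistic and probit regression with continuous inputs have coefficients of tail index two at every training size $k\ge d+2$. Their marginal loss is heavy-tailed even when each conditional loss is bounded, so the maximum rule does not extend to them, even approximately for large training sets. Among affine equivariant linear learners, the exponent can be raised to $k-d$ and no further.

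Our tail asymptotics hold for fixed $k$ and $d$, and we do not estimate the level at which they set in. Multiclass softmax regression remains open. Its constraint vectors are not in general position, so Lemma 2 does not apply.

## Appendix A: Proofs

Write $m_i=A_i\cdot\hat\beta$. Under (L1), $\ell(-t)\to\infty$ as $t\to\infty$. Since $L(\hat\beta)\le k\ell(0)$, there is $c_0>0$, depending only on $k$ and $\ell$, with
$$m_i\ge-c_0\qquad(1\le i\le k).\tag{4}$$

### Proof of Lemma 2

We may work on $\mathcal E$. The first-order condition is $\sum_i|\ell'(m_i)|A_i=0$. Its inner product with $\hat\beta$ shows that some $m_i\le0$. Hence the vector with entries $\rho_i=|\ell'(m_i)|\,|A_i|$ has an entry at least $|\ell'(0)|$. It lies in the cone
$$\Big\{x\in[0,\infty)^k:\ \sum_ix_i\,g_i/|g_i|=0\Big\}.$$

By Carathéodory's theorem, $\rho$ is a sum of at most $k$ vectors on extreme rays of this cone. One summand $\rho'\le\rho$ therefore has an entry at least $|\ell'(0)|/k$.

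The support of an extreme ray carries a one-dimensional space of linear relations. By general position, the support $J$ of $\rho'$ has exactly $N$ elements. It is overlapping, and $\rho_j'=a|\lambda_j^J|\,|g_j|$ for some $a>0$. Write $\sigma_l=\sigma_l(G_J)$. From $\tau_j\le|g_j|\le\sigma_1$ and $\rho'\le\rho$ we obtain
$$a\sigma_1\ge|\ell'(0)|/k,\qquad a|\lambda_j^J|\,\tau_j\le|\ell'(m_j)|\quad(j\in J).$$

Put $z_j=g_j\cdot\hat\beta/\sigma_1=m_j\tau_j/\sigma_1$. If $m_j\le0$, then $|z_j|\le c_0$ by (4). If $m_j>0$, then $0<z_j\le m_j$. Convexity gives $m|\ell'(m)|\le2\ell(m/2)$ for $m>0$, so in this case
$$\frac{|\ell'(0)|}k\,|\lambda_j^J|\,z_j\le a|\lambda_j^J|\,\tau_jm_j\le m_j|\ell'(m_j)|\le2\ell(z_j/2).$$
This says that $|\lambda_j^J|\le\chi(z_j)$, where
$$\chi(z)=\frac{2k\,\ell(z/2)}{|\ell'(0)|\,z}$$
is a decreasing bijection of $(0,\infty)$.

Set $\psi=c_0+\chi^{-1}$. Then $|z_j|\le\psi(|\lambda_j^J|)$ in both cases, and
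$$\sigma_p|\hat\beta|\le|G_J\hat\beta|\le\sigma_1\Psi_J .$$
By (L2), $\int_0^\infty\chi^{-1}(x)^2dx=\int_0^\infty2z\chi(z)\,dz<\infty$. Hence $\psi\in L^2(0,1)$.

For a fixed $J$, under $\mathbb P_0$ the vector $\lambda^J$ is uniform on the sphere, up to sign, and independent of the singular values. Its coordinates have bounded densities because $N\ge3$. Thus $\mathbb E_0\Psi_J^2<\infty$, and (1) gives
$$\mathbb P_0(T_J>t)\le Ct^{-2}\,\mathbb E_0\Psi_J^2.$$
A union bound and $\mathbb P\le C\,\mathbb P_0$ finish the proof. ∎

### Proof of Lemma 3

We discard null sets so that all $\tau_j^0$ and $\lambda_j$ are non-zero, and $A_i\cdot v\ne0$ for $i>N$.

*The coefficient $b$ is non-zero.* Fix $\sigma'$, $(v_l)$ and $u_1,\dots,u_{p-1}$. This fixes $\Lambda$ and $\mathcal U=\operatorname{span}(u_1,\dots,u_{p-1})$, while $\lambda$ is uniform on the unit circle of $\mathcal U^\perp$.

If $b=0$, then $y^*\in\mathcal U$. It is then the unique minimizer of $\Lambda$ on $\mathcal U$, a point that does not depend on $\lambda$. Optimality on $\lambda^\perp$ forces $\lambda$ to be parallel to the non-zero vector $\nabla\Lambda(y^*)$. At most two points of the circle qualify.

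*The limit.* Write $\beta=\gamma+av/\epsilon$ with $\gamma\perp v$, and put $y=G_J\beta=G^0\gamma+au$. The map $(\gamma,a)\mapsto y$ is a linear bijection onto $\lambda^\perp$. It does not depend on $\epsilon$, and $a=u\cdot y$. In these coordinates,
$$L=\sum_{j\le N}\ell(y_j/\tau_j)+\sum_{i>N}\ell\big(A_i\cdot\gamma+a\,A_i\cdot v/\epsilon\big).\tag{5}$$
The first sum converges to $\Lambda$ locally uniformly, and the second is non-negative.

Since $J$ is overlapping, a minimizer $y_\epsilon$ exists. Its entries are bounded below by (4). They are then bounded above too, because $\lambda\cdot y_\epsilon=0$ and the entries of $\lambda$ have one sign.

Consider the relatively open set
$$H=\{y\in\lambda^\perp:\ a\ne0,\ a\,A_i\cdot v>0\text{ for all }i>N\}.$$
At each point of $H$ the second sum in (5) tends to zero. So every limit point $\bar y$ of $y_\epsilon$ satisfies
$$\Lambda(\bar y)\le\Lambda(y)\quad\text{for all }y\in H.\tag{6}$$
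Moreover, if $u\cdot\bar y\ne0$ then $\bar y\in H$. Otherwise the second sum would diverge along the subsequence, contradicting $L(\hat\beta)\le k\ell(0)$.

If $y^*\in H$, then (6) gives $\bar y=y^*$, so $u\cdot y_\epsilon\to b$.

If $y^*\notin H$, a limit point with $u\cdot\bar y\ne0$ would lie in $H$ and, by (6), be a local minimizer of $\Lambda$ on $\lambda^\perp$. By convexity it would equal $y^*$, which is impossible. So $u\cdot y_\epsilon\to0$.

Finally, $\epsilon\hat\beta=(u\cdot y_\epsilon)v+O(\epsilon)$, and $y^*\in H$ is exactly the event in the statement. ∎

### Proof of Lemma 5

Absolute continuity holds because $\theta=\pm v$ and $v$ is uniform.

Consider the following auxiliary law: choose $v$ uniformly, and then choose $N$ independent standard Gaussian rows in $v^\perp$. By Theorem 1 with $r=p-1$, it has the same null sets as the law of $G^0$ under $\mu$. Indeed, both have Haar singular vectors and a positive density for $\sigma'$.

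Under the auxiliary law, let $\pi(v)$ be the conditional probability that one row has its direction in $Q$. Then $\mathbb E\pi(v)$ is the measure of $Q$, so $\mathbb E\pi(v)^N>0$. Hence the event that all $g_j^0$ have directions in $Q$ has positive $\mu$-measure.

Multiplying $(u_1,\dots,u_N)$ on the left by a diagonal sign matrix preserves both $\mu$ and this event, and changes the signs of $\lambda$ arbitrarily. The event therefore meets $\Omega_+$ in positive measure. On that intersection $b^2\prod_jq(g_j^0)>0$ almost everywhere, so $\nu\ne0$.

Suppose now that $q>0$ almost everywhere. Each $g_j^0$ has a uniform direction, so $b^2\prod_jq(g_j^0)>0$ almost everywhere on $\Omega_+$. The map $u\mapsto-u$ preserves $\mu$, $G^0$, $\lambda$ and $v$, and changes the sign of $b$. For every non-empty open $B$ this gives
$$\mu(\Omega_+,\ \theta\in B)\ge\tfrac12\,\mu(\Omega_+,\ v\in B)>0.\qquad∎$$

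### Proof of Theorem 6

By scaling, assume $\varphi(\beta)\le|\beta|$. Let $n_t$ be the number of sets $I$ of size $N$ with $T_I>t$. By Lemma 2, $n_t\ge1$ whenever $\varphi(\hat\beta)>t$. For $J=\{1,\dots,N\}$ put
$$D_t=\mathbf 1\{\varphi(\hat\beta)>t,\ T_J>t\}/n_t,\qquad 0/0=0 .$$
Exchangeability gives $\mathbb P(\varphi(\hat\beta)>t)=\binom kN\mathbb ED_t$. Substituting $\epsilon=s/t$,
$$t^2\,\mathbb P(\varphi(\hat\beta)>t)=\binom kN\int\!\!\int_0^\infty s\,\frac{h(\sigma',s/t)}{h(\sigma',0)}\,D_t\prod_{i\le k}q(g_i)\,ds\,d\mu .\tag{7}$$

*Step 1: domination.* The event $T_J>t$ implies $s<\sigma_1\Psi_J$. So the integrand is at most $Cs\,\mathbf 1\{s<\sigma_1\Psi_J\}$. This is integrable because $\int\sigma_1^2\Psi_J^2\,d\mu<\infty$.

*Step 2: the density factors.* Let $\Gamma=(v_1,\dots,v_p)$. For $j\le N$ we have $g_j=\Gamma z_j(\epsilon)$, where $z_j(\epsilon)$ does not depend on $\Gamma$ and tends to $z_j(0)\ne0$. Then
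$$\int\big|q(\Gamma z_j(\epsilon))-q(\Gamma z_j(0))\big|\,d\Gamma\to0 .$$
This is clear for continuous $q$. It follows in general by approximation in $L^1(\mathbb S^d)$, because both arguments have uniform directions. The bound of Step 1 does not involve $\Gamma$. We may therefore replace $q(g_j)$ by $q(g_j^0)$ in (7), for $j\le N$, at a cost $o(1)$.

*Step 3: the other witnesses are negligible.* Fix $s$ and a generic $\omega$, and consider the $p\times p$ minors of the matrix with rows $g_1,\dots,g_k$.

- A minor that uses a row outside $J$ has a non-zero limit as $\epsilon\to0$. Indeed, any $p-1$ rows of $G^0$ are linearly independent, and the outside rows are independent Gaussians.
- The minor with rows $J\setminus\{j\}$ has absolute value $|\lambda_j|\sigma_1\cdots\sigma_{p-1}\epsilon$.

So for $I\ne J$, the condition number of $G_I$ stays bounded. The entries of $\lambda^I$ are proportional to the signed minors of $G_I$, so they are at least $c(\omega)\epsilon$ in absolute value. Monotonicity gives $\psi(x)\le\|\psi\|_2\,x^{-1/2}$. Hence $T_I=O(\epsilon^{-1/2})=O(\sqrt t)$.

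*Step 4: the limit.* By Step 3, for large $t$ only $T_J$ can exceed $t$. Lemma 2 then gives $D_t=\mathbf 1_{\Omega_+}\mathbf 1\{\varphi(\epsilon\hat\beta)>s\}$. By Lemma 3, for almost every $(s,\omega)$,
$$D_t\to\mathbf 1_{\Omega_+}\,\mathbf 1\{s<|b|\varphi(\theta)\}\prod_{i>N}\mathbf 1\{A_i\cdot\theta>0\}.$$
Apply dominated convergence in (7). The integral over $s$ gives $b^2\varphi(\theta)^2/2$. Each outside point, integrated with its weight $q(g_i)$, gives $\operatorname{acc}(\theta)$. The limit is therefore $\int\varphi^2d\nu_k$.

Taking $\varphi=|\cdot|$ and using Step 1 shows that $\nu_k$ is finite. It is non-zero and absolutely continuous by Lemma 5 and $\operatorname{acc}>0$. The limit is thus positive for $\varphi(\beta)=|\beta_j|$, which gives the statement on moments.

Without (L2), bound $\mathbb P(\varphi(\hat\beta)>t)$ from below by restricting to $\Omega_+$ and to $s\le s_0$. The resulting integrand is bounded and $\mu$ is finite. Step 2 and Lemma 3 use only (L1), so we can pass to the limit as above. Letting $s_0\to\infty$ gives the lower bound $\int\varphi^2\operatorname{acc}^{k-N}d\nu$. ∎

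### Proof of Theorem 7

Theorem 6 implies $\mathbb P(\mathcal E)>0$. For $w>\ell(0)$,
$$\bar F_W(w)=\mathbb P\big((A_0\cdot\hat\beta)_->t(w)\big)\big/\,\mathbb P(\mathcal E).$$
Condition on $A_0$ and apply Theorem 6 to $\varphi(\beta)=(A_0\cdot\beta)_-$. By Lemma 2, $t^2\,\mathbb P(\varphi(\hat\beta)>t\mid A_0)\le C|A_0|^2$, which is integrable. Dominated convergence gives the asymptotics. The constant is positive because $\mathbb P(A\cdot\theta<0)>0$ for every $\theta$.

For the three named losses, $t(w)$ is asymptotic to $w$, $\sqrt{2w}$ and $\log w$ respectively. The conclusions follow from Section 2.2. In the last case the tail is slowly varying, which excludes both $\xi>0$ and $\xi\le0$.

Under (L1) alone, convexity gives $t(w)\le w/|\ell'(0)|$. Fatou's lemma and the last part of Theorem 6 give the positive lower limit. ∎

### Proof of Theorem 8

*Part 1.* Let the ball have centre $x_0$ and radius $2\rho$. On training sets with all inputs in this ball, the true law dominates a constant multiple of the law with standard Gaussian inputs and independent fair labels. We compute under the latter.

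In an orthonormal basis of $(1,\dots,1)^\perp$, the centred input matrix is a $(k-1)\times d$ standard Gaussian matrix. It is independent of the sample mean $\bar X$. Write it as $\sum_{l\le d}\sigma_lu_lv_l^\top$. The centred vector of training scores is
$$z=\sum_{l\le d}\sigma_l\,(v_l\cdot\tilde\beta')\,u_l,\qquad\text{so}\qquad|\tilde\beta|\ge|u_d\cdot z|/\sigma_d .$$

Two input sets whose centred matrices have the same column space are affine images of each other. By equivariance, $z$ depends only on this space and the labels. By non-triviality, $z\ne0$ with positive probability. Given the space, $u_d$ is uniform on its unit sphere. So for some $\delta>0$, the event $|u_d\cdot z|>\delta$ has positive probability, and it is independent of $(\sigma,\bar X)$.

If $\sigma_1<\rho$ and $|\bar X-x_0|<\rho$, all inputs lie in the ball. By (2), under the true law,
$$\mathbb P(|\tilde\beta|>t)\ge c\,t^{-(k-d)}\quad\text{for large }t .$$
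By (D2) and compactness of the sphere, $\inf_\theta\mathbb P(A\cdot\theta<-\delta')>0$ for some $\delta'>0$. Since $\ell(-t)\ge t$, part 1 follows.

*Part 2.* We expand the determinant in (3) by the Cauchy–Binet formula, a device used for Jeffreys priors by Ibrahim and Laud (1991). For $|B|=p$, let $\Delta_B$ be the determinant with rows $A_i$, $i\in B$, and let $\Delta=\max_B|\Delta_B|$.

Let $\beta$ be any point at which (3) is at least its value at zero. Since $L\ge0$, $L(0)=k\log2$ and $\ell''(0)=1/4$,
$$\sum_B\Delta_B^2\prod_{i\in B}\ell''(A_i\cdot\beta)\ge4^{-k-p}\Delta^2 .$$
One term is at least $c_1\Delta^2$, where $c_1=4^{-k-p}/\binom kp$. Because $\ell''(m)\le e^{-|m|}$, the corresponding set $B$ satisfies
$$|A_i\cdot\beta|\le\log(1/c_1)\quad(i\in B),\qquad|\Delta_B|\ge\sqrt{c_1}\,\Delta .$$

By Cramer's rule, every $A_j$ is a combination of $(A_i)_{i\in B}$ with coefficients at most $c_1^{-1/2}$ in absolute value. Hence $|A_j\cdot\beta|\le C$ for all $j$, with a deterministic $C$. In particular, the maximizers of (3) form a non-empty compact set.

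Let $G$ be the $k\times p$ matrix with rows $g_j$. Then $|g_j\cdot\beta|\le C\tau_j\le C\sigma_1(G)$, so $|\tilde\beta|\le C\sigma_1(G)/\sigma_p(G)$. By (1), $\mathbb P(|\tilde\beta|>t)\le Ct^{-(k-d)}$ for all $t>0$. The bound on the loss follows from $\tilde W\le\log2+|A_0||\tilde\beta|$ and the moment assumption.

As a function of the scores, (3) changes only by a constant factor under an affine change of inputs. So the estimator is equivariant.

For non-triviality, take two labellings that differ by exchanging opposite labels at $i$ and $j$, and suppose both give slope zero. At slope zero, the logarithm of (3) is strictly concave in the intercept and depends on the labels only through their counts. The two estimates would therefore coincide. The determinant does not depend on the labels, so the gradients of the two log-objectives differ by $\pm(0,X_i-X_j)\ne0$. They cannot both vanish. Hence at least one of the two labellings gives a non-zero slope on a set of positive measure. ∎

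### Proof of Proposition 9

If $\hat\beta'=0$ on $\mathcal E$, the first-order condition makes the two class means of the inputs equal. This has probability zero, so we may assume $\hat\beta'\ne0$. Denote the intercept by $\hat\beta_0$.

*Part 1.* Given $\boldsymbol V$, the variable $-A_0\cdot\hat\beta$ has endpoint $|\hat\beta_0|+|\hat\beta'|$. A cap of the ball of height $\delta$ has volume asymptotic to $c\,\delta^{(d+1)/2}$. Since $\eta$ is continuous with values in $(0,1)$, the probability of falling within $\delta$ of the endpoint is asymptotic to a positive multiple of $\delta^{(d+1)/2}$. The same holds for $W$, because $\ell'$ is continuous and non-zero.

*Part 2.* Since $t(w)\sim w$, it suffices to study $-A_0\cdot\hat\beta$. Write the test input as $R\Theta$ with $|\Theta|=1$. Then $R$ is independent of $(\Theta,Y_0)$, and $\mathbb P(R>t)\sim c_Rt^{-\alpha}$. We have
$$-A_0\cdot\hat\beta=RZ-Y_0\hat\beta_0,\qquad Z=-Y_0\,\Theta\cdot\hat\beta' .$$
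Given $\boldsymbol V$, both $Z$ and $\hat\beta_0$ are bounded. So, on $\mathcal E$,
$$t^\alpha\,\mathbb P(-A_0\cdot\hat\beta>t\mid\boldsymbol V)\to c_R\,\mathbb E[\max(Z,0)^\alpha\mid\boldsymbol V]>0 .$$
This gives $\xi_{\boldsymbol V}=1/\alpha$.

The left side is at most $C|\hat\beta|^\alpha$. For $\alpha<2$ this is integrable, and dominated convergence gives $\xi=1/\alpha$, as in Breiman (1965). For $\alpha>2$, Theorem 7 gives $\xi=1/2$.

For $\alpha=2$, Theorem 6 and dominated convergence give $\mathbb P(Z>t)\sim c_Zt^{-2}$ with $c_Z>0$. For fixed $M$,
$$\mathbb P(RZ>t)=\mathbb E\big[\mathbb P(R>t/Z\mid Z);\ 0<Z\le t/M\big]+O(t^{-2}),$$
and $\mathbb E[Z^2;\,0<Z\le t/M]\sim2c_Z\log t$. Letting $t\to\infty$ and then $M\to\infty$ gives
$$\mathbb P(RZ>t)\sim2c_Rc_Z\,t^{-2}\log t.$$
The intercept has tail $O(t^{-2})$ and does not alter this asymptotic. Hence $\xi=1/2$. ∎

### Proof of Proposition 10

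*Part 1.* By Lemma 5 and Theorem 6, the measure $\mathbb E[(A\cdot\theta)_-^2]\,\nu(d\theta)$ is finite and has full support. The $L^n$ norms of the continuous function $\operatorname{acc}$ with respect to it converge to $\max\operatorname{acc}$. The factor $\binom kN$ is polynomial in $k$, and $\mathbb P(\mathcal E)$ is positive and non-decreasing in $k$. Neither affects the limit of the $k$-th root.

*Part 2.* Now $A$ is symmetric, so $\operatorname{acc}\equiv1/2$. For $k$ independent symmetric vectors in general position in $\mathbb R^p$, Wendel (1962) and Cover (1965) give
$$\mathbb P(\mathcal E)=2^{1-k}\sum_{j\ge p}\binom{k-1}j .$$
Substituting into $K_k$ gives the formula.

For the limit, use $\binom kN=\frac kN\binom{k-1}p$. For each fixed $i$, the ratio $\binom{k-1}{p+i}\big/\binom{k-1}p$ tends to $(\kappa-1)^i$, and it is at most $\big(\frac{k-p-1}{p+1}\big)^i$. For $\kappa<2$, the sum of these ratios tends to $1/(2-\kappa)$ by dominated convergence. For $\kappa\ge2$, it tends to infinity by Fatou's lemma. ∎
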